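# Bounds on the Reward Lost by Discounted Policy Gradient Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Policy gradient algorithms such as GPOMDP discount future rewards, and so follow an approximation to the gradient of the average reward of a partially observable Markov decision process (POMDP). We determine how large the algorithm's time constant $\tau_{\rm alg}$ must be if following this approximation indefinitely is never to make the policy much worse. We consider the mean dynamics, with bounded rewards, tabular softmax policies, and mixing time at most $\tau$ under every such policy. For a fixed number $d\ge2$ of parameters, the answer is $\tau^{1+d/2}$, up to log factors. No function of $\tau$ alone suffices: for every discount factor sufficiently close to one, there is a POMDP with constant mixing time and $O(\log\tau_{\rm alg})$ states in which learning turns a nearly optimal policy into nearly the worst, permanently. For large $\tau$, every nonincreasing weighting of future rewards that has weight at least $1/4$ at lag $\tau$ needs a time constant of order $d\tau\log\tau$. An undiscounted window of length $O(d\tau\log(d\tau))$ suffices.

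## 1 INTRODUCTION

An agent that cannot observe the state of its environment can still adjust a parameterized policy by estimating the gradient of its performance and moving uphill. The main attraction of this approach is that performance should not get worse. This paper asks whether that property survives the discounting used to estimate the gradient.

The environment is a POMDP with finitely many states, observations and controls. In state $X_t$, the agent receives a reward $R_t=r(X_t)$ and an observation $Y_t\sim\nu(X_t)$. It chooses a control $U_t\sim\mu(\theta,Y_t)$, which together with $X_t$ determines the distribution of $X_{t+1}$. For each $\theta\in\mathbb R^d$, the states form a Markov chain, with transition matrix $P=P(\theta)$ and long-term average reward $\eta(\theta)$.

The GPOMDP algorithm [2] credits each control with the subsequent rewards, discounted by a factor $\beta<1$. Its estimates converge to an approximation $\nabla_\beta\eta$ of $\nabla\eta$. Bartlett and Baxter [1] bounded the estimation and approximation errors in terms of $\tau_{\rm alg}=1/(1-\beta)$ and mixing times of the POMDP (see also [4]). Their bounds suggest choosing $\tau_{\rm alg}$ large compared with the mixing time.

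These are bounds at a single value of $\theta$, and less is known about the cumulative effect of the error during learning. Nota and Thomas [6] showed, for episodic tasks, that the discounted direction need not be a gradient, and gave an example in which it leads to the worst policy. Tadić and Doucet [8] showed that for a fixed problem the asymptotic effect of the error vanishes as $\beta\to1$, with constants that depend on the problem. Neither result says whether a time constant far larger than the mixing time is safe.

We show that it is not, and find the time constant that is. Suppose that rewards lie in $[-1,1]$, the policy is a tabular softmax with $d$ parameters, and the mixing time is at most $\tau$ for every $\theta$. Let $\mathcal L$ be the largest decrease in $\eta$ that is possible along a solution of $\dot\theta=\nabla_\beta\eta(\theta)$. For $d\ge2$, $\tau$ above an absolute constant, and $\tau_{\rm alg}\ge\tau$, we prove

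$$
\min\left\{1,\ \frac{\tau^{1+d/2}}{\tau_{\rm alg}}\left(\frac{c}{\ln\tau}\right)^{d/2}\right\}
\ \le\ \mathcal L\ \le\
\frac{\tau^{1+d/2}}{\tau_{\rm alg}}\,(Cd\ln\tau_{\rm alg})^d. \tag{1}
$$

Here and below, $c$ and $C$ denote positive absolute constants whose values may change between occurrences. By contrast, the loss is $O(\tau/\tau_{\rm alg})$ when the state is observed.

The lower bound has a strong form. With constant mixing time and an approximation error that is as small as we like at every $\theta$, learning from the uniform policy can take the average reward from above $0.99$ to below $-0.99$ and leave it there. It can also oscillate between these values forever.

We treat general weightings of future rewards as well. Under the conditions of Theorem 13, every weighting needs a time constant of order $d\tau\ln\tau$. An undiscounted window of length $O(d\tau\ln(d\tau))$ keeps the loss below any given constant. Thus the exponential dependence on $d$ in (1) is due to the shape of the discount, while a linear dependence is unavoidable.

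The results concern ascent that is allowed to run indefinitely. If the approximation error is at most $\delta$, then $\dot\eta\ge-\delta^2/4$, so the loss accumulates slowly. An agent that knew $\delta$ could avoid it by stopping once $\|\nabla_\beta\eta\|\le\delta$.

The upper bound rests on a quantitative form of Sard's theorem, an idea due to Yomdin [10] and applied to biased gradient methods in [8]. We prove the version we need by selecting a curve that crosses the level sets, in the spirit of [3]. The lower bound is related to Whitney's function that is not constant on a connected set of critical points [9].

Section 2 gives the assumptions, and Section 3 describes the algorithms. Sections 4 and 5 prove the upper and lower bounds.

## 2 ASSUMPTIONS, DEFINITIONS AND PRELIMINARY RESULTS

**Assumption 1.** *The controls are $0,\ldots,A-1$, and*
$$\mu_u(\theta,y)=\frac{e^{\theta_{yu}}}{\sum_{u'}e^{\theta_{yu'}}},\qquad\theta_{y0}=0.$$
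*With observation set $\mathcal Y$, there are $d=|\mathcal Y|(A-1)$ parameters.*

**Assumption 2.** *Every state $i$ has $|r(i)|\le1$.*

**Assumption 3.** *There is a positive integer $\tau$ such that, for every $\theta$, the chain has a stationary distribution $\pi$ satisfying*
$$|P^t(i,S)-\pi(S)|\le e^{-\lfloor t/\tau\rfloor}$$
*for all times $t$, states $i$ and sets of states $S$.*

This is the notion of $\tau$-mixing in [1], with total variation normalized to be at most one. It implies $\|P^tr-\eta\|_\infty\le2e^{-\lfloor t/\tau\rfloor}$. Norms without a subscript are Euclidean. Define
$$\nabla_t=\nabla\ln\mu_{U_t}(\theta,Y_t),\qquad g_k=\mathbf E_\pi[\nabla_0R_{k+1}]=\pi'(\nabla P)P^kr.$$
For a unit vector $v$, the variables $v'\nabla_t$ are martingale differences. Their conditional variance given $Y_t=y$ is the variance of $v_{yU_t}$ (with $v_{y0}=0$), which is at most one.

**Lemma 4.** *Under Assumptions 1–3, $\nabla\eta=\sum_{k\ge0}g_k$. Furthermore, $\eta_H=\mathbf E[R_H\mid X_0=1]$ satisfies*
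$$|\eta_H-\eta|+\|\nabla\eta_H-\nabla\eta\|\le C(H+\tau)e^{-H/\tau}.$$

*Proof.* Let $\dot P$ be the derivative of $P$ along a unit vector $v$. Since $(\dot Ph)(i)=\mathbf E[v'\nabla_0\,h(X_1)\mid X_0=i]$, this matrix annihilates constants and does not increase the sup norm. Hence $\|\dot PP^kr\|_\infty\le2e^{-\lfloor k/\tau\rfloor}$.

The derivative of $\eta_H$ along $v$ is $\sum_{k<H}P^{H-1-k}(1,\cdot)\dot PP^kr$. Replacing $P^{H-1-k}(1,\cdot)$ by $\pi'$ changes each term by at most $Ce^{-H/\tau}$. Also $\sum_{k\ge H}|v'g_k|\le C\tau e^{-H/\tau}$. So $\eta_H\to\eta$ and $\nabla\eta_H\to\sum_kg_k$, uniformly in $\theta$ and at the stated rate. □

## 3 WEIGHTED GRADIENT ASCENT

**Definition 5.** *A weighting is a summable sequence $1=a_0\ge a_1\ge\cdots\ge0$. Its time constant and approximate gradient are*
$$\tau_{\rm alg}=\sum_ka_k,\qquad\nabla_a\eta=\sum_ka_kg_k.$$

Discounting is the case $a_k=\beta^k$, for which $\nabla_a\eta=\nabla_\beta\eta$. The *window* of length $W$ has $a_k=1$ for $k<W$ and $a_k=0$ otherwise. It corresponds to the blocked algorithm used in the analysis in [1], with $\beta=1$.

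---

**Algorithm 1** Weighted gradient ascent.

Given a weighting $a$, a step size $\gamma$ and parameters $\theta_0$, repeat for $j=0,1,\ldots$:

1. Run the policy $\mu(\theta_j,\cdot)$ for $n_j$ steps.
2. Compute $\Delta_j=\frac1{n_j}\sum_{t<n_j}\nabla_t\sum_{k<n_j-t}a_kR_{t+k+1}$.
3. Set $\theta_{j+1}=\theta_j+\gamma\Delta_j$.

---

By the ergodic theorem, $\Delta_j\to\nabla_a\eta(\theta_j)$ almost surely as $n_j\to\infty$. The mean dynamics of the algorithm are $\dot\theta=\nabla_a\eta(\theta)$.

**Definition 6.** *A $\delta$-path of a vector field $G$ is a continuous, piecewise continuously differentiable curve $\theta(t)$, $t\ge0$, whose one-sided derivatives satisfy $\|\dot\theta-G(\theta)\|\le\delta$. Its loss is $\sup_t\big(\eta(\theta(0))-\eta(\theta(t))\big)$. We write $\mathcal L(a,\tau,d)$ for the supremum of the loss over all $0$-paths of $\nabla_a\eta$ and all POMDPs satisfying Assumptions 1–3.*

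We first need an approximation bound that does not involve the number of states. It uses the orthogonality of the $\nabla_t$, as is standard for episodic problems (see, for example, [7]).

**Lemma 7.** *Under Assumptions 1–3,*
$$\|\nabla\eta-\nabla_a\eta\|\le2\sqrt\tau\sum_{j\ge0}e^{-j}\left(1-a_{(j+1)\tau}\right).$$
*This is at most $6\tau^{3/2}/\tau_{\rm alg}$ for discounting, and at most $9\sqrt\tau\,e^{-W/\tau}$ for a window.*

*Proof.* In the stationary process, $g_k=\mathbf E[\nabla_{-k}(R_1-\eta)]$. Fix a unit vector $v$, and let $I_j=\{k:j\tau\le k<(j+1)\tau\}$. Conditioning on the history up to $X_{1-j\tau}$ gives
$$\sum_{k\in I_j}(1-a_k)v'g_k=\mathbf E\Big[\Big(\sum_{k\in I_j}(1-a_k)v'\nabla_{-k}\Big)\big((P^{j\tau}r)(X_{1-j\tau})-\eta\big)\Big].$$
The first factor has second moment at most $\tau(1-a_{(j+1)\tau})^2$, and the second has magnitude at most $2e^{-j}$. Now sum over $j$. For discounting, use $1-\beta^k\le k/\tau_{\rm alg}$. □

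When the state is observed, the error does not accumulate. The monotonicity behind this is known [5].

**Lemma 8.** *Under Assumptions 1–3, if $Y_t=X_t$, every $0$-path of $\nabla_\beta\eta$ has loss at most $7\tau/\tau_{\rm alg}$.*

*Proof.* Let $J=(I-\beta P)^{-1}r$. The parameters $\theta_i$ of state $i$ affect only row $i$ of $P$, and $\dot\theta_i=\pi_i((\nabla_{\theta_i}P)J)_i$. Along the path, therefore, $(\dot PJ)_i=\pi_i\|((\nabla_{\theta_i}P)J)_i\|^2\ge0$. It follows that $\dot J=\beta(I-\beta P)^{-1}\dot PJ\ge0$. Finally,
$$\|(1-\beta)J-\eta\|_\infty\le2(1-\beta)\sum_te^{-\lfloor t/\tau\rfloor}\le3.5\,\tau/\tau_{\rm alg}.\qquad\square$$

## 4 UPPER BOUNDS ON THE LOSS

The next theorem applies to any error in the gradient, whatever its source.

**Theorem 9.** *Let $0<\delta\le1$ and $\Lambda=\ln(3\tau/\delta)$. Under Assumptions 1–3, every $\delta$-path of $\nabla\eta$ has loss at most*
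$$\delta\,\tau^{(d-1)/2}(Cd\Lambda)^d.$$

The reward can decrease only where its gradient is small. We approximate $\eta$ by a polynomial of degree about $\sqrt\tau$, and then bound the measure of the set of values that this polynomial takes at such points.

It is convenient to change coordinates. A control can be drawn by tossing coins for $u=1,\ldots,A-1$ and choosing the first $u$ that shows heads, or $0$ if none does. The required biases $\xi_{yu}$ have logits
$$\zeta_{yu}=\theta_{yu}-\ln\Big(1+\sum_{u'>u}e^{\theta_{yu'}}\Big),\quad\text{so that}\quad\theta_{yu}=\zeta_{yu}+\sum_{u'>u}\ln(1+e^{\zeta_{yu'}}).$$
Both Jacobians have entries in $[-1,1]$, so the norms of gradients with respect to $\theta$ and $\zeta$ agree within a factor $d$. We index the coordinates of $\xi\in(0,1)^d$ by $i=1,\ldots,d$.

**Lemma 10.** *Under the conditions of Theorem 9, there is a polynomial $f(\xi)$ of degree at most $Cd\sqrt\tau\Lambda$ such that $|f-\eta|\le\delta$ and $\|\nabla_\theta(f-\eta)\|\le\delta$ everywhere.*

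*Proof.* Take $H=\lceil C\tau\Lambda\rceil$, so that the error in Lemma 4 is at most $\delta/2$. Suppose that all $d$ coins are tossed at each of the first $H$ steps. Conditioning on the numbers of heads gives
$$\eta_H=\sum_{s\in\{0,\ldots,H\}^d}F(s)\prod_i\binom H{s_i}\xi_i^{s_i}(1-\xi_i)^{H-s_i},$$
where $|F|\le1$ and $F$ does not depend on $\xi$.

Substitute $\xi_i=\sin^2(\phi_i/2)$. Then $\eta_H=\sum_{k\in\{-H,\ldots,H\}^d}c_ke^{\mathrm ik'\phi}$, and this is even in each $\phi_i$. For complex $\phi_i$, we have $|\xi_i|+|1-\xi_i|=\cosh(\operatorname{Im}\phi_i)$, so $|\eta_H|\le\exp(H\|\operatorname{Im}\phi\|^2/2)$. Shifting the integral that defines $c_k$ to $\operatorname{Im}\phi=-k/H$ gives
$$|c_k|\le e^{-\|k\|^2/(2H)}.$$

Let $f$ be the sum of the terms with $\|k\|\le K$. It is even in each $\phi_i$, so it is a polynomial in $\xi$, of degree at most $\sqrt dK$. Since $d\phi_i/d\zeta_i=\sqrt{\xi_i(1-\xi_i)}\le1$, both $|f-\eta_H|$ and $\|\nabla_\theta(f-\eta_H)\|$ are at most
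$$d^{3/2}H(2H+1)^de^{-K^2/(2H)}.$$
Since $\ln H\le C\Lambda$, this is at most $\delta/2$ for $K=C\sqrt{Hd\Lambda}$. □

**Lemma 11.** *Let $f$ be a polynomial of degree at most $D$, with $|f|\le2$ on $[0,1]^d$. For $\kappa>0$, let $\Omega=\{\xi\in(0,1)^d:\|\nabla_\zeta f\|<\kappa\}$. Then $f(\Omega)$ has Lebesgue measure at most*
$$d^2(3D+2d+1)^{d-1}\int_0^1\min\left\{\frac{\kappa}{t(1-t)},\,4D^2\right\}dt.$$

*Proof.* In this proof, unmarked derivatives are with respect to $\xi$. The polynomial
$$\Phi=\Big(\kappa^2-\sum_i\big(\xi_i(1-\xi_i)\partial_if\big)^2\Big)\prod_i\xi_i(1-\xi_i)$$
has degree at most $2D+2d+2$. It is positive on $\Omega$ and zero on the boundary of $\Omega$. On $(\Omega\cap\{\nabla f\ne0\})\times\mathbb R$, define
$$\Psi(\xi,\lambda)=\lambda\nabla f-\nabla\Phi/\Phi.$$
By Sard's theorem, $\Psi$ has a regular value $z\in\mathbb R^d$. Then $\Gamma=\Psi^{-1}(z)$ is a smooth one-dimensional manifold, or is empty.

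Let $y\in f(\Omega)$ be a regular value of $f$. The maximum of $\Phi e^{z'\xi}$ over the compact set $\overline\Omega\cap\{f=y\}$ is positive, so it is attained in $\Omega$. The Lagrange condition at that point is $\Psi(\xi,\lambda)=z$ for some $\lambda$. Thus $f$ takes almost every value in $f(\Omega)$ somewhere on $\Gamma$, and the measure of $f(\Omega)$ is at most
$$\int_\Gamma|df|\le\sum_i\int_\Gamma|\partial_if|\,|d\xi_i|=\sum_i\int_0^1\sum_{\Gamma\cap\{\xi_i=t\}}|\partial_if|\;dt. \tag{2}$$

For almost every $t$, each point of $\Gamma\cap\{\xi_i=t\}$ is a nonsingular solution of the system $\Psi=z$, $\xi_i=t$. At such a point, some $\partial_jf$ is nonzero. Eliminating $\lambda$ with the $j$th equation shows that the point is a nonsingular solution of
$$(\partial_k\Phi+z_k\Phi)\,\partial_jf=(\partial_j\Phi+z_j\Phi)\,\partial_kf\qquad(k\ne j).$$
With $\xi_i=t$, these are $d-1$ equations of degree at most $3D+2d+1$ in $d-1$ unknowns. Applying Bézout's theorem for each $j$ shows that there are at most $d(3D+2d+1)^{d-1}$ such points.

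At each of them, $|\partial_if|\le\kappa/(t(1-t))$ by the definition of $\Omega$, and $|\partial_if|\le4D^2$ by Markov's inequality for polynomials. Substituting in (2) gives the result. □

*Proof (of Theorem 9).* Take $f$ from Lemma 10, and let $D=\lceil Cd\sqrt\tau\Lambda\rceil$. The path satisfies $\|\dot\theta-\nabla_\theta f\|\le2\delta$. Suppose $f(\theta(t))<y<f(\theta(0))$. At the first time that $f$ equals $y$, its left derivative along the path is nonpositive, so
$$0\ge\|\nabla_\theta f\|^2-2\delta\|\nabla_\theta f\|.$$
Hence $\|\nabla_\zeta f\|\le2d\delta$ there, and $y\in f(\Omega)$ for $\kappa=3d\delta$. The loss is therefore at most $2\delta$ plus the measure of $f(\Omega)$.

In the integral of Lemma 11, use the second bound within distance $\delta/(2D^2)$ of the endpoints, and the first bound elsewhere. This shows that the integral is at most $Cd\delta\ln(3D^2/\delta)\le Cd^2\delta\Lambda$. So the loss is at most
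$$2\delta+Cd^4\delta\Lambda\,(Cd\sqrt\tau\Lambda)^{d-1},$$
which has the stated form. □

**Corollary 12.** *For discounting with $\tau_{\rm alg}\ge2$,*
$$\mathcal L(a,\tau,d)\le\frac{\tau^{1+d/2}}{\tau_{\rm alg}}(Cd\ln\tau_{\rm alg})^d.$$
*For a window of length $W$,*
$$\mathcal L(a,\tau,d)\le(Cd^2\sqrt\tau)^d\,e^{-W/(2\tau)}.$$
*In particular, for $0<\epsilon<1$, a window with $W\ge C\tau\big(d\ln(2d\tau)+\ln(1/\epsilon)\big)$ has loss at most $\epsilon$.*

*Proof.* The loss never exceeds two, so we may assume that the right hand sides are less than two. For large enough $C$, the bound $\delta$ of Lemma 7 is then at most one, and Theorem 9 applies. For discounting, $\Lambda\le\ln\tau_{\rm alg}$. For the window, $x=W/\tau$ is at least $\ln\tau$, so $\Lambda\le2x$, and we use $x^de^{-x/2}\le(2d)^d$. □

## 5 LOWER BOUNDS ON THE LOSS

**Theorem 13.** *For every $\alpha\in(0,1)$ there are positive constants $c_\alpha,\tau_\alpha$ with the following property. Let $d\ge2$ and $\tau\ge\tau_\alpha$, and let $a$ be a weighting with $a_\tau\ge1/4$. Define*
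$$b=\sup_{T>\tau}(a_\tau-a_T)e^{-17T/\tau},\qquad Q=\min\left\{1,\ b\left(\frac{c_\alpha\tau}{\ln\tau}\right)^{d/2}\right\}.$$
*Then there are a $\delta>0$ and two POMDPs satisfying Assumptions 1–3, each with two controls, $d$ observations and at most $Cd\tau^8$ states, such that every $\delta$-path of $\nabla_a\eta$ with $\|\theta(0)\|\le\delta$ has $\eta(\theta(0))\ge(1-\alpha)Q$, and*

1. *in the first POMDP, $\eta(\theta(t))\le-(1-\alpha)Q$ for all sufficiently large $t$;*
2. *in the second, each of $\eta(\theta(t))\ge(1-\alpha)Q$ and $\eta(\theta(t))\le-(1-\alpha)Q$ holds at arbitrarily large times.*

The construction works like a train of gears. The parameters are divided into groups, and each group is confined to a long closed track. The reward is determined almost entirely by the position of the first group. Small additional rewards couple the groups, so that a full circuit by one advances its predecessor by a single unit. The approximation error pushes the last group around its track, and the gearing lets this weak force drive the first group downhill.

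We begin with the tracks.

**Lemma 14.** *There is an absolute constant $0<\rho_0\le1/3$ such that, for $j\in\{2,3\}$ and every even $q\ge2$, there is a smooth simple closed curve through the origin in $[-q,q]^j$ with the following properties. Let $\rho$ be the distance to the curve. On $\{\rho\le3\rho_0\}$ there is a smooth function $s$, with values in $\mathbb R/q^j\mathbb Z$, such that*
$$s(0)=0,\qquad c\le\|\nabla s\|\le C,\qquad\nabla s\perp\nabla(\rho^2).$$
*The derivatives of $s$ and $\rho^2$ of orders one to three are bounded by $C$.*

*Proof.* The grid $\{1,\ldots,q\}^j$ has a Hamiltonian cycle. Round each corner, within distance $1/4$ of its vertex, by a congruent copy of one fixed smooth arc, and translate the curve to pass through the origin. Its length is within a constant factor of $q^j$. Up to congruence it has finitely many local configurations, independent of $q$. It therefore has a tubular neighborhood of uniform width, on which the nearest point map has uniformly bounded derivatives. Let $s$ be the arc length coordinate of the nearest point, scaled to have period $q^j$. This is constant along normals to the curve, which gives the orthogonality. □

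Fix $\epsilon$ to be a sufficiently small absolute multiple of $\alpha$. All constants in $O(\cdot)$ below are absolute. Define
$$M=\lfloor\tau/16\rfloor,\qquad n=\lceil C_1q^2\ln q\rceil,\qquad\ell=7n,$$
where $C_1\ge1$ is an absolute constant chosen in Lemma 16, and $q$ is the largest even integer with $\ell\le\epsilon M$. By choosing $\tau_\alpha$, we can make $q$ as large as we need in terms of $\epsilon$. Maximality of $q$ gives
$$n\ge c\epsilon M,\qquad q^2\ge c\epsilon\tau/\ln\tau. \tag{3}$$

The controls are $0$ and $1$, and observation $i$ produces control $1$ with probability $p_i=1/(1+e^{-\theta_i})$. A *test* consists of seven blocks of $n$ steps, an observation for each block, and a function $F$, with values in $[-1,1]$, of the numbers of ones chosen in the seven blocks.

A distribution on finitely many tests defines a POMDP that repeats the following cycle. It draws a test and presents its $\ell$ observations, with zero reward, recording the block totals in its state. It then draws $Z\in\{-1,1\}$ with mean $F$ and enters a *paying state* with reward $Z$. There it presents observation $1$, ignores the control, and starts a new cycle with probability $1/M$ at each step. We discard unreachable states. Each test contributes at most $C\tau^8$ states.

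Say that a step of a test has *lag* $t$ if $t$ steps of the test follow it, and write $\nabla^{(t)}$ for the gradient of the log probability of its control. Define
$$\bar a_t=\sum_{j\ge0}(1-1/M)^ja_{t+j},\qquad\omega_t=\bar a_t/\bar a_0.$$
The *force* of a test is the vector
$$V=\frac1q\sum_{t<\ell}\omega_t\,\mathbf E[\nabla^{(t)}F].$$

**Lemma 15.** *This POMDP satisfies Assumptions 1–3. Its average reward is $M/(\ell+M)$ times the average of $\mathbf EF$ over the tests, and $\nabla_a\eta$ is a positive constant times the average force. Furthermore,*
$$1-8\epsilon\le\omega_t\le1\quad(t<\ell),\qquad\omega_t-\omega_{t+n}\ge c\epsilon b\quad(t<n).$$

*Proof.* From any state, the chain is in a paying state after $\ell$ steps with probability at least $(1-1/M)^\ell\ge1/2$. Two copies that are both paying can be coupled to start the same new cycle together, which happens within $M$ steps with probability at least $1/2$. So any two copies can be made to meet within $2M$ steps with probability at least $1/8$. Since $(7/8)^8\le1/e$ and $16M\le\tau$, Assumption 3 holds.

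Each of the $\ell$ positions in a test has stationary probability $1/(\ell+M)$, which gives the formula for $\eta$. A control affects only the value of $Z$ in its own cycle, and does not affect the length of any cycle. For the control at lag $t$, the expected total weight given to that payment is $\bar a_t$. Hence $\nabla_a\eta$ is $q\bar a_0/(\ell+M)$ times the average force.

The sequence $\bar a_t$ is nonincreasing, and $\bar a_0\le\ell+\bar a_\ell$. Since $a_\tau\ge1/4$, we have $M/8\le\bar a_0\le M$. This gives the bounds on $\omega_t$. For $t<n$ and $T>\tau$, telescoping gives
$$\bar a_t-\bar a_{t+n}\ge(1-1/M)^T\sum_{j<n}(a_{t+j}-a_{t+j+T})\ge e^{-17T/\tau}\,n\,(a_\tau-a_T),$$
because $2n\le\tau$ and $M-1\ge\tau/17$. Now divide by $\bar a_0\le M$ and use (3). □

From now on we use the coordinates $x=q\theta$. Call a function of $x$ *regular* if it depends on at most five coordinates, vanishes unless all of these lie in $[-2q,2q]$, and is bounded, together with its first and second derivatives, by an absolute constant.

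**Lemma 16.** *Let $f$ be regular. There are tests with the following properties at every $x\in[-2q,2q]^d$.*

1. *If $|f|\le1$, there is a* reward test *with $\mathbf EF=f(x)+O(\epsilon)$. Its force is zero in the coordinates on which $f$ does not depend. In the others,*
$$V_i=\partial_if(x)+O(\epsilon),\qquad|V_i|\le C\Big(q^{-3}+\sup_{\|x'-x\|\le\rho_0}|\partial_if(x')|\Big).$$
2. *For each coordinate $i$ on which $f$ depends, there is a* driving test *with $\mathbf EF=0$. Its force is zero except for $V_i=\sigma(f(x)+O(\epsilon))$, where $\sigma\ge c\epsilon b$ does not depend on $x$ or $i$.*

*Proof.* Use the first five blocks to measure the coordinates on which $f$ depends, ignoring any spare blocks. Let $\hat p_i$ be the fraction of ones chosen for observation $i$, and let $\hat x_i=q\ln(\hat p_i/(1-\hat p_i))$. We set $f=0$ if a coordinate is infinite. Since $|\theta_i|\le2$, Hoeffding's inequality shows that, in the measured coordinates,
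$$\Pr(\|\hat x-x\|>u)\le Ce^{-cnu^2/q^2}\qquad(0<u\le1).$$
Choose $C_1$ so that
$$\Pr(\|\hat x-x\|>\rho_0)\le Cq^{-3}. \tag{4}$$
For large $q$, we also have
$$\mathbf E\min\{1,\|\hat x-x\|\}\le C/\sqrt{\ln q}\le\epsilon. \tag{5}$$
Let $\tilde p$ and $\tilde x$ be obtained by replacing one control in the block for observation $i$ with a uniform variable on $[0,1]$. This changes $\hat p_i$ by at most $1/n$, so the same bounds hold for $\tilde x$.

For the reward test, take $F=f(\hat x)$. The claim about $\mathbf EF$ follows from (5). A control $U$ in the block for observation $i$ contributes only to coordinate $i$, and
$$\mathbf E[(U-p_i)F]=p_i(1-p_i)\big(\mathbf E[F\mid U=1]-\mathbf E[F\mid U=0]\big).$$
Writing the difference as the integral of a derivative, and summing over the block, gives
$$V_i=\bar\omega\;\mathbf E\left[\frac{p_i(1-p_i)}{\tilde p_i(1-\tilde p_i)}\,\partial_if(\tilde x)\right],$$
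where $\bar\omega\in[1-8\epsilon,1]$ is the average of $\omega_t$ over the block. The ratio is bounded on the support of $f$. The expression in brackets is a bounded Lipschitz function of $\tilde x$, and equals $\partial_if(x)$ at $\tilde x=x$. The two estimates now follow from (5) and (4).

For the driving test, present observation $i$ in the sixth and seventh blocks, and let their totals be $S'$ and $S$. Take
$$F=c_0\operatorname{sign}(S-S')\frac{f(\hat x)}{\sqrt{\hat p_i(1-\hat p_i)}},$$
with $F=0$ when $f(\hat x)=0$, where the absolute constant $c_0$ ensures $|F|\le1$.

The sign has mean zero and is independent of the first five blocks. So $\mathbf EF=0$, and those blocks contribute no force. By symmetry, $\mathbf E[(U-p_i)\operatorname{sign}(S-S')]$ equals $\mathbf E|S-S'|/(2n)$ for a control in the seventh block, and the negative of this in the sixth. Thus
$$V_i=\frac{c_0\,\mathbf E|S-S'|}{2nq}\ \mathbf E\left[\frac{f(\hat x)}{\sqrt{\hat p_i(1-\hat p_i)}}\right]\sum_{t<n}(\omega_t-\omega_{t+n}).$$
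By the central limit theorem, $\mathbf E|S-S'|=(1+O(\epsilon))\,2\sqrt{np_i(1-p_i)/\pi}$ for large $n$, uniformly over $|\theta_i|\le2$. Together with (5), this gives the claim, with
$$\sigma=\frac{c_0}{q\sqrt{\pi n}}\sum_{t<n}(\omega_t-\omega_{t+n}).$$
Lemma 15 and $\sqrt n\ge q$ show that $\sigma\ge c\epsilon b$. □

*Proof (of Theorem 13).* Divide $x$ into $m=\lfloor d/2\rfloor$ groups $x^1,\ldots,x^m$. Each has two coordinates, except that $x^1$ has three if $d$ is odd. Give each group a track from Lemma 14, with functions $\rho_k,s_k$ and period $L_k\in\{q^2,q^3\}$. Then $L_1\cdots L_m=q^d$.

Let $\chi_k\in[0,1]$ be a fixed smooth function of $\rho_k$ that equals one for $\rho_k\le2\rho_0$ and zero for $\rho_k\ge3\rho_0$. For $1\le k<m$, let
$$\psi_k=s_k-s_{k+1}/L_{k+1},$$
which is well defined modulo one. Define
$$f_0=\chi_1\cos(2\pi s_1/L_1),\qquad f_k=\tfrac12\chi_k\chi_{k+1}\left(\cos(2\pi\psi_k)-\rho_k^2\right)\quad(1\le k<m),$$
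and a vector field in the coordinates of the last group,
$$v=\chi_1\chi_m\left(h(s_1/L_1)\nabla s_m-\rho_m\nabla\rho_m\right).$$
Here $h$ is smooth, has period one, and takes values in $[-1,1]$. For the first POMDP, we take $h=1$ on $[-1/4,\,1/2-\epsilon]$ and $h=-1$ on $[1/2+\epsilon,\,2/3]$. For the second, we take $h\equiv1$. For large $q$, the $f_k$ and the components of $v$ are regular.

Let $w_k=w_{k-1}/(\epsilon L_k)$ for $1\le k\le m$, so that $w_k\le\epsilon w_{k-1}$ for large $q$. Draw the reward test for $f_k$ with probability $w_k$, for $0\le k<m$. Draw the driving test for each component of $v$, in the corresponding coordinate, with probability $w_m/\sigma$. Choose $w_0$ so that the probabilities sum to one. By (3), for small enough $c_\alpha$,
$$\frac{w_m}{\sigma w_0}\le\frac{C(\epsilon q^2)^{-d/2}}{\epsilon b}\le\frac\epsilon Q.$$
Hence $1/w_0\le1+2\epsilon+3\epsilon/Q$, and so
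$$w_0\ge(1-5\epsilon)Q. \tag{6}$$

We now compute the dynamics in the region where every $\rho_k\le\rho_0$. The cutoffs equal one within distance $\rho_0$ of this region. The gradient of $f_{k-1}$ with respect to $x^k$ is therefore $O(1/L_k)$ there. By Lemma 16, its test contributes $O(w_{k-1}/L_k)=O(\epsilon w_k)$ to the average force on $x^k$. The only other force on $x^k$ comes from the test for $f_k$ if $k<m$, or from the driving tests if $k=m$.

After a constant rescaling of time, and for sufficiently small $\delta$, a $\delta$-path in this region therefore satisfies
$$\dot x^k=w_k\left(-\pi\sin(2\pi\psi_k)\nabla s_k-\rho_k\nabla\rho_k+O(\epsilon)\right)\qquad(k<m), \tag{7}$$
$$\dot x^m=w_m\left(h(s_1/L_1)\nabla s_m-\rho_m\nabla\rho_m+O(\epsilon)\right). \tag{8}$$

Lift each $s_k$ to a continuous real-valued function of time that starts near zero. We claim that
$$\rho_k<\rho_0\quad(k\le m),\qquad|\psi_k|<1/4\quad(k<m) \tag{9}$$
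at all times. This holds initially for small $\delta$. Suppose it fails, and consider the first time that it does. If $\rho_k=\rho_0$, orthogonality gives $\dot\rho_k=w_k(-\rho_0+O(\epsilon))<0$. If $\psi_k=\pm1/4$, then $|\dot s_{k+1}|\le Cw_{k+1}\le C\epsilon w_k$, so (7) gives
$$\pm\dot\psi_k=w_k\left(-\pi\|\nabla s_k\|^2+O(\epsilon)\right)<0.$$
In both cases the left derivative has the wrong sign for a first exit. This proves (9).

Now let $z=s_m/q^d$. By (9),
$$\left|\frac{s_1}{L_1}-z\right|=\left|\sum_{k<m}\frac{\psi_k}{L_1\cdots L_k}\right|\le\frac1{L_1}\le\epsilon.$$
The driving tests contribute nothing to $\eta$, and $\sum_{1\le k<m}w_k\le2\epsilon w_0$. Lemmas 15 and 16 thus give
$$\eta=w_0\big(\cos(2\pi z)+O(\epsilon)\big), \tag{10}$$
while (8) gives
$$\dot z=q^{-d}w_m\left(h(s_1/L_1)\|\nabla s_m\|^2+O(\epsilon)\right).$$

For small $\delta$, we have $|z|\le\epsilon$ initially. In the first POMDP, $\dot z$ is bounded below by a positive constant while $z\in[-1/8,\,1/2-2\epsilon]$, and is negative at $z=1/2+2\epsilon$. So $z$ enters $[1/2-2\epsilon,\,1/2+2\epsilon]$ in finite time and stays there. In the second POMDP, $\dot z$ is always bounded below by a positive constant, so $z$ passes through every positive multiple of $1/2$. The theorem follows from (6) and (10). □

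Because the theorem allows $\delta>0$, it also applies to Algorithm 1. In these POMDPs, $\nabla_a\eta$ is a polynomial in $p$, so it is bounded and Lipschitz in $\theta$. The run lengths can be chosen so that, with any prescribed probability less than one, every $\Delta_j$ is within $\delta/2$ of $\nabla_a\eta(\theta_j)$. For a small enough step size, the linear interpolation of the iterates is then a $\delta$-path.

**Corollary 17.** *For discounting with $d\ge2$ and $\tau_{\rm alg}\ge\tau\ge\tau_\alpha$, the conclusions of Theorem 13 hold, after decreasing $c_\alpha$, with*
$$Q=\min\left\{1,\ \frac{\tau}{\tau_{\rm alg}}\left(\frac{c_\alpha\tau}{\ln\tau}\right)^{d/2}\right\}.$$
*In particular, for each $\alpha$ there is a fixed $\tau$ such that, for every $\tau_{\rm alg}\ge\tau$, they hold with $Q=1$ and $d=\lceil\ln\tau_{\rm alg}\rceil$. For fixed $\alpha$, the number of states is then $O(\ln\tau_{\rm alg})$.*

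*Proof.* We have $\beta^\tau\ge1/4$ and $1-\beta^\tau\ge\tau/(2\tau_{\rm alg})$. Taking $T=2\tau$ gives $b\ge c\tau/\tau_{\rm alg}$. For the second claim, fix $\tau\ge\tau_\alpha$ so that $c_\alpha\tau/\ln\tau\ge e^2$. □

Taking $\alpha=1/2$ and combining this with Corollary 12 proves (1). The last result shows that changing the weighting cannot remove the dependence on $d$.

**Corollary 18.** *Let $d\ge2$, and let $\tau$ be sufficiently large in terms of $\alpha$. For every weighting with $a_\tau\ge1/4$ and $\tau_{\rm alg}\le d\tau\ln\tau/1000$, the conclusions of Theorem 13 hold with $Q=1$.*

*Proof.* Take $T=\lceil8\tau_{\rm alg}\rceil\le9\tau_{\rm alg}$. Monotonicity gives $a_T\le1/8$, so $T>\tau$ and
$$b\ge\tfrac18e^{-153\tau_{\rm alg}/\tau}\ge\tfrac18\tau^{-d/6}.$$
For large $\tau$, this exceeds $(c_\alpha\tau/\ln\tau)^{-d/2}$ for all $d\ge2$. □

Thus, for large $\tau$ and $2\le d\le\tau^{O(1)}$, the smallest time constant with which such a weighting keeps the loss below a fixed $\epsilon<1$ is of order $d\tau\ln\tau$. By Corollary 12, the undiscounted window attains it.

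## References

[1] P. L. Bartlett and J. Baxter. Estimation and approximation bounds for gradient-based reinforcement learning. In *Proceedings of the Thirteenth Annual Conference on Computational Learning Theory*, 2000.

[2] J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.

[3] D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bulletin of the London Mathematical Society*, 38:951–965, 2006.

[4] S. Kakade. Optimizing average reward using discounted rewards. In *Proceedings of the Fourteenth Annual Conference on Computational Learning Theory*, 2001.

[5] R. Laroche and R. Tachet des Combes. Dr Jekyll and Mr Hyde: the strange case of off-policy policy updates. In *Advances in Neural Information Processing Systems 34*, 2021.

[6] C. Nota and P. S. Thomas. Is the policy gradient a gradient? In *Proceedings of the International Conference on Autonomous Agents and Multiagent Systems*, 2020. arXiv:1906.07073.

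[7] M. Papini, M. Pirotta, and M. Restelli. Smoothing policies and safe policy gradients. *Machine Learning*, 111:4081–4137, 2022.

[8] V. B. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. *Annals of Applied Probability*, 27:3255–3304, 2017.

[9] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1:514–517, 1935.

[10] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.
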